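# Tight Bounds for Randomized Load Balancing with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study balancing circuits with indivisible tokens, randomized rounding and i.i.d. initial loads. The known upper and lower bounds on the discrepancy, due to Cai and Sauerwald, differ by logarithmic factors and by an additive term of order $\sqrt{\log n}$. We prove matching bounds for uniform, binomial, Poisson and geometric inputs of variance at least one.

For every connected circuit with a bounded number of matchings and every round $t\ge\log n$, we determine the expected discrepancy up to multiplicative and additive constants and a factor of two in $t$. It is the sum of the continuous discrepancy and a rounding term given by the diagonal of the Laplacian resolvent, capped at the range of the inputs. For cycles and tori of fixed dimension at all times, and for the first pass through the hypercube, we obtain explicit formulas with no loss in $t$. The main new tool is a coupling of two executions whose load vectors differ by a persistent peak.

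## 1 Introduction

Processors in a large network often have to even out their work using only local communication. The network is modelled by a graph on $n$ nodes, and the quality of a load vector is measured by its *discrepancy*, the maximum load minus the minimum load.

**Load Balancing Models.** In a *balancing circuit*, a fixed list of $d$ matchings is applied in every round, and matched nodes split their load evenly. With divisible load this is a linear process, governed by the product $\mathbf M$ of the matching matrices. With indivisible tokens, an excess token goes to a random endpoint. Rabani, Sinclair and Wanka [12] introduced a general method for comparing the two processes. Sauerwald and Sun [13] and Berenbrink et al. [1] showed that any input reaches constant discrepancy, in [1] discrepancy $3$, within the spectral bound on the continuous balancing time.

**Worst-Case vs. Average-Case Inputs.** Random inputs can be balanced much earlier. Cai and Sauerwald [4] considered i.i.d. loads with mean $\mu$ and variance $\sigma^2$ from essentially the first of the following two classes.

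**Definition 1.1.** A distribution $D$ on $\mathbb N\cup\{0\}$ is *exponentially concentrated* if $X\sim D$ satisfies $\mathbb P[|X-\mu|\ge\delta\sigma]\le 2e^{-\kappa\delta}$ for a constant $\kappa>0$ and all $\delta>0$. It is *standard* if it is uniform on an interval, binomial, Poisson or geometric, and $\sigma\ge1$. We write $K\le\infty$ for the diameter of its support.

Let $x^{(t)}$ be the load vector after $t$ rounds, and let $a=\mathbf M^t_{.,u}-\mathbf M^t_{.,v}$. The main theorem of [4] bounds $|x_u^{(t)}-x_v^{(t)}|$ by $O(\delta\sigma\|a\|_2\log n+\sqrt{\log n})$, except with probability $2e^{-\delta^2}+2n^{-2}$. For $t=\omega(1)$ it also gives the lower bound $\Omega(\sigma\|a\|_2/\sqrt{\log\sigma})-O(\sqrt{\log n})$ with probability $1/16$. These bounds do not determine the order of the discrepancy, and they do not show whether rounding contributes to it.

Two other results are close to ours. Elboim, Peres and Peretz [7] proved that continuous averaging with Poisson clocks and bounded i.i.d. inputs reaches discrepancy $\varepsilon$ in expected time $O(\varepsilon^{-4}\log^2n)$, which is tight on cycles. Friedrich, Sauerwald and Vilenchik [8] proved that one pass through the hypercube leaves discrepancy $\Omega(\log\log n)$ when the inputs are uniform on $\{0,\dots,n-1\}$.

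**Our Results.** For a single pair of nodes, the logarithmic gaps can be removed with known tools.

**Proposition 1.2.** *Consider any circuit and any exponentially concentrated $D$. There are $c,C>0$, depending only on $\kappa$, such that for all $u,v,t$ and $\delta\ge1$,*
$$\mathbb P\big[|x_u^{(t)}-x_v^{(t)}|\ge C(\delta\sigma\|a\|_2+\delta^2\sigma\|a\|_\infty+\delta)\big]\le e^{-\delta^2},\qquad \mathbb P\big[|x_u^{(t)}-x_v^{(t)}|\ge\tfrac\sigma2\|a\|_2-6\big]\ge c .$$

The discrepancy is harder, because it is set by rare events somewhere in the network. Two quantities describe it. The first is the expected discrepancy of the linear process,
$$\Delta(t):=\mathbb E\big[\operatorname{disc}(x^{(0)}\mathbf M^t)\big].$$
For the second, let $\mathcal L$ be the Laplacian of the union of the matchings, and put $g_u(t):=(I+t\mathcal L)^{-1}_{u,u}$. Sort these numbers as $g_{(1)}(t)\ge\dots\ge g_{(n)}(t)$ and define
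$$R(t):=\max_{1\le k\le n}\sqrt{g_{(k)}(t)\log(k+1)} .$$
Our main result is the following.

**Theorem 1.3.** *Consider any connected circuit with $d$ matchings and any standard $D$. There are $c,C>0$, depending only on $d$, such that for all $t\ge\log n$,*
$$c\big(\Delta(t)+\min\{K,R(t)\}\big)\ \le\ 1+\mathbb E[\operatorname{disc}(x^{(t)})]\ \le\ \Delta(\lfloor t/2\rfloor)+C\big(1+\min\{K,R(t)\}\big).$$
*The upper bound holds for all $t\ge1$ and all input distributions with finite mean.*

The next result sharpens the universal bound $O(\sigma t^{-1/4}\log^{3/2}n+\sqrt{\log n})$ of [4] and removes its assumption $d=O(1)$.

**Theorem 1.4.** *Consider any connected circuit, with arbitrary $d$, and any exponentially concentrated $D$ with $\sigma\ge1$. For all $t\ge1$, in expectation and with probability $1-O(1/n)$,*
$$\operatorname{disc}(x^{(t)})=O\big(1+\sigma t^{-1/4}\sqrt{\log n}+\sigma t^{-1/2}\log n\big).$$

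For specific topologies we also cover $t<\log n$. Define $w(y):=\sigma\sqrt y$ for $0\le y\le1$. For $y\ge1$, define $w(y)$ as follows:

- $\sigma$ for uniform inputs;
- $\sigma y$ for geometric inputs;
- for binomial and Poisson inputs, $\sigma\sqrt y$ if $y\le\sigma^2$, and $\min\{K,\,y/\log(ey/\sigma^2)\}$ otherwise.

We write $L:=\log n$, and $\asymp$ for equality up to constant factors.

**Theorem 1.5.** *Let $D$ be standard, $n$ sufficiently large and $t\ge1$. Use the circuits of Section 2, and take $H(t)$ from Table 1.*

*(i) On cycles and $r$-dimensional tori ($r$ fixed, even side length $m$), and on hypercubes, where $t\le\log_2n$ counts single matchings,*
$$1+\mathbb E[\operatorname{disc}(x^{(t)})]\asymp1+\Delta(t)+\min\{K,H(t)\}.$$
*The order of $\Delta(t)$ is given in Table 1, except on cycles and tori with $t>m^2$, where $\Delta(t)\asymp\sigma n^{-1/2}\cos^{2t}(2\pi/m)$.*

*(ii) On expanders ($d$ and $\lambda<1$ fixed) the same holds, with $\Delta(\lfloor t/2\rfloor)$ in the upper bound. Here $\Delta(t)=O(w(\lambda^tL))$, and $\Delta(t)=\Omega(w(2^{-dt}L))$ if $dt\le\frac14\log_2n$.*

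| Graph | $\Delta(t)$ | $H(t)$ |
|---|---|---|
| Cycle | $w\big(t^{-1/2}\log(en/t^{1/2})\big)$ | $0$ |
| 2-dim. torus | $w\big(t^{-1}\log(en/t)\big)$ | $\sqrt{(L/t)\log(2+t^2/L)}$ |
| $r$-dim. torus, $r\ge3$ | $w\big(t^{-r/2}\log(en/t^{r/2})\big)$ | $(L/t)^{1/r}$ |
| Expander | see (ii) | $\log(2+L/t)$ |
| Hypercube, $n=2^m$ | $w\big((m-t)2^{-t}\big)$ | $\log m\,/\log\big(2+(t-2\log_2\sigma)_+/\log m\big)$ |

*Table 1: The continuous term and the rounding term.*

Section 3 proves Theorem 1.3, Section 4 proves Theorem 1.4, and Section 5 proves Theorem 1.5. Section 6 contrasts the discrete and the continuous process.

## 2 Notation and Background

Logarithms are natural unless a base is shown. We write $c,C$ for positive constants that may change from line to line.

**Balancing Circuit.** The graph $G=(V,E)$ is the union of the $d$ matchings, so its degrees are at most $d$. A *step* applies one matching, and a *round* consists of $d$ steps. We write $\mathbf M^{(i)}$ both for the matching of step $i$ and for the matrix that averages along it. Put $\mathbf M^{(i,j]}:=\mathbf M^{(i+1)}\cdots\mathbf M^{(j)}$ and $\mathbf M:=\mathbf M^{(0,d]}$.

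For an edge $e=\{u,v\}$ with $u<v$, let $\nabla_ef:=f_u-f_v$. Let $\mathcal E(f):=\sum_{e\in E}(\nabla_ef)^2$, and let $\mathcal E_i(f)$ be the same sum over $e\in\mathbf M^{(i)}$. By Cauchy–Schwarz,
$$1/g_u(t)=\min\{\|f\|_2^2+t\,\mathcal E(f):f_u=1\}.\tag{2.1}$$
In particular $g_u\le1$ and $R(\lceil t/2\rceil)\le\sqrt2R(t)$.

**Specific Topologies.** Cycles and tori use the odd and the even matching in each coordinate direction. Hypercubes use the coordinate matchings in order. On an *expander*, $\mathbf M$ has operator norm at most $\lambda$ on the vectors with sum zero.

**The Continuous and the Discrete Case.** In each step, every matched edge has an independent fair *coin* that selects one endpoint. This endpoint receives half of the joint load rounded up, and the other endpoint receives the rest. We write $x^{[i]}$ for the loads after step $i$, so $x^{(t)}=x^{[td]}$. The continuous loads are $\xi^{[i]}:=x^{(0)}\mathbf M^{(0,i]}$.

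In both processes the maximum never increases and the minimum never decreases, so the discrepancy is at most $K$. Negating all loads and adding a constant yields a process of the same kind. Bounds on the maximum therefore transfer to the minimum. Since $\mathbb E[x^{[i]}\mid x^{(0)}]=\xi^{[i]}$, Jensen's inequality gives
$$\mathbb E[\operatorname{disc}(x^{(t)})]\ge\Delta(t).\tag{2.2}$$

The following lemma is a multi-time form of the error estimates in [13, 1].

**Lemma 2.1.** *Fix $x^{(0)}$ and nonnegative column vectors $b_0,\dots,b_I$. Put $a_i:=\sum_{j\ge i}\mathbf M^{(i,j]}b_j$ and $\Gamma:=\sum_i\langle a_i,b_i\rangle$. Then*
$$S:=\sum_i\langle x^{[i]}-\xi^{[i]},b_i\rangle=\sum_{i=1}^I\sum_{e\in\mathbf M^{(i)}}\varepsilon_{i,e}\nabla_ea_i,\qquad\sum_{i=1}^I\mathcal E_i(a_i)\le4\Gamma,$$
*where $\varepsilon_{i,e}\in\{0,\pm\frac12\}$ is the rounding error on $e$ in step $i$. Moreover $\mathbb E[e^{\theta S}]\le e^{\theta^2\Gamma/2}$ for all real $\theta$.*

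*Proof.* The identity follows by unfolding the recursion for $x^{[i]}-\xi^{[i]}$. We have $\mathcal E_i(a_i)=2(\|a_i\|_2^2-\|\mathbf M^{(i)}a_i\|_2^2)$, $\mathbf M^{(i)}a_i=a_{i-1}-b_{i-1}$ and $a_I=b_I$. Hence
$$\sum_{i\ge1}\mathcal E_i(a_i)\le2\sum_{i\ge1}\big(\|a_i\|_2^2-\|a_i-b_i\|_2^2\big)\le4\Gamma .$$
The errors are martingale differences, so Lemma A.2 gives the last claim. ∎

Taking a single unit vector gives, for $\delta\ge0$,
$$\mathbb P\big[\pm(x_u^{[i]}-\xi_u^{[i]})\ge\delta\mid x^{(0)}\big]\le e^{-\delta^2/2}.\tag{2.3}$$

*Proof of Proposition 1.2.* The entries of $a$ sum to zero, so $\xi_u^{(t)}-\xi_v^{(t)}=\sum_za_z(x_z^{(0)}-\mu)$. Apply Lemma A.1 to this sum and (2.3) to $u$ and $v$. For the lower bound, note that given $x^{(0)}$, both deviations are at most $3$ with probability at least $1-4e^{-9/2}$. ∎

**The Average-Case Setting.** The function $w$ is nondecreasing, $w(y)/y$ is nonincreasing, and $w(y)\ge c\min\{K,\sqrt y\}$. Define the *overlap* $\operatorname{ov}(j):=\sum_k\min\{D(k),D(k+j)\}$. Appendix B proves the following routine estimates.

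**Lemma 2.2.** *Let $D$ be standard and let $Y$ be the difference of two independent samples. With absolute constants, for all $y\ge1$,*
$$\mathbb P[|Y|>Cw(y)]\le e^{-y},\qquad\mathbb P[Y\ge cw(y)]\ge e^{-Cy}.$$
*Moreover, $D$ is exponentially concentrated with an absolute $\kappa$. There are absolute constants $A,c_0>0$ with $\operatorname{ov}(j)\ge e^{-Aj^2}$ for all integers $0\le j\le c_0K$.*

## 3 Proof of the General Bound (Theorem 1.3)

### 3.1 Proof of Theorem 1.3 (Upper Bound)

A high load can only persist if some token stays high along its whole trajectory. We track such a token with a variant of the height-sensitive process of [1]. We then test the loads against the probability of hitting its trajectory, as in the study of annihilating walks and moving traps [3, 6].

Fix $x^{(0)}$ and $1\le s\le t$, and put $I_0:=(t-s)d$ and $I:=td$. A *trajectory* is a sequence $z=(z_i)_{I_0\le i\le I}$ in which $z_i$ is $z_{i-1}$ or its partner in step $i$.

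Define vectors backwards. Start with $a_I:=\mathbf 1_{z_I}$ and $c_I:=1$. For $I_0<i\le I$, obtain $a_{i-1}$ from $\mathbf M^{(i)}a_i$ by raising the entry at $z_{i-1}$ to $1$, and let $c_{i-1}\ge0$ be the amount added.

These are the vectors of Lemma 2.1 for $b_i=c_i\mathbf 1_{z_i}$, with $b_i=0$ for $i<I_0$. Since $a_i(z_i)=1$, the quantity $\Gamma$ of that lemma equals $\Gamma(z):=\sum_ic_i$. Also $0\le a_i\le1$, so $\|a_i\|_2^2\le\|a_i\|_1\le\Gamma(z)$. We record two properties for $I_0<i\le I$.

* **(P1)** If $z_{i-1}$ lies on $e\in\mathbf M^{(i)}$, then $c_{i-1}=\frac12|\nabla_ea_i|$.
* **(P2)** Passing from $a_i$ to $a_{i-1}$ replaces the two values on each edge of $\mathbf M^{(i)}$ by values between them, and changes nothing else.

Let $\mathbb E_u$ refer to the Markov chain $Z$ with $Z_{I_0}=u$ and transition matrices $\mathbf M^{(i)}$.

**Lemma 3.1.** *For every $h\ge0$,*
$$\mathbb P\big[\max x^{(t)}>\max\xi^{(t-s)}+h+1\big]\le2\sum_{u\in V}\mathbb E_u\big[e^{-h^2\Gamma(Z)/4}\big].$$

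*Proof.* Keep the tokens of each node in a stack. Balance an edge whose loads differ by $j$ in two stages. First move the top $\lfloor j/2\rfloor$ tokens from the higher to the lower stack, preserving their order. Then assign the two stacks to the endpoints at random. The loads have the correct law, and the height of a token never increases.

Let $\Xi:=\max\xi^{(t-s)}$ and $k:=\lceil\Xi+h\rceil$. For $l>k$, let $\mathcal B_{u,l}$ be the event that $u$ holds a token of height $l$ after step $I_0$, and that this token has height greater than $k$ after step $I$. If $\max x^{(t)}>k$, then one of these events occurs.

Fix $u$ and $l$, and realize the process as follows. The walk $Z$ starts at $u$ and moves to the endpoint selected by the coin of its current edge. On that edge, the selected endpoint receives the stack containing our token, if the token exists. In all other cases the selected endpoint receives the larger stack. Every assignment is still fair given the past. Conditionally on $Z$, all coins off the trajectory, including those up to step $I_0$, are independent and fair.

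By (2.3), $\mathbb P[\mathcal B_{u,l}\mid Z]\le e^{-(l-\Xi)^2/2}$. For a second bound, note that on $\mathcal B_{u,l}$ we have $x^{[i]}_{Z_i}\ge k+1$ and $\xi^{[i]}_{Z_i}\le\Xi$ for all $I_0\le i\le I$. So the sum $S$ of Lemma 2.1 is at least $(h+1)\Gamma(Z)$.

By (P1), the edges on the trajectory contribute at most $\sum_ic_{i-1}\le\Gamma(Z)$ to $S$. Given $Z$, the other terms are martingale differences, and their squared bounds sum to at most $\Gamma(Z)$. Lemma A.2 gives $\mathbb P[\mathcal B_{u,l}\mid Z]\le e^{-h^2\Gamma(Z)/2}$.

Take the geometric mean of the two bounds, and use $\sum_{l>k}e^{-(l-\Xi)^2/4}\le2$. ∎

**Lemma 3.2.** *Every trajectory satisfies $\displaystyle\frac1s\sum_{j=t-s+1}^t\frac1{g_{z_{jd}}(s)}\le17d^2\,\Gamma(z)$.*

*Proof.* Fix a round $j$, and let $i,i'$ range over its steps. By (P2), $\|a_{i'-1}-a_{i'}\|_2^2\le2\mathcal E_{i'}(a_{i'})$. Since $\mathcal E_i(f)\le2\|f\|_2^2$, the triangle inequality gives
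$$\sqrt{\mathcal E_i(a_{jd})}\le\sqrt{\mathcal E_i(a_i)}+\sqrt2\,\|a_{jd}-a_i\|_2\le2\sum_{i'}\sqrt{\mathcal E_{i'}(a_{i'})}.$$
Hence $\mathcal E(a_{jd})\le4d^2\sum_{i'}\mathcal E_{i'}(a_{i'})$. Using $a_{jd}$ as a test vector in (2.1), we get
$$1/g_{z_{jd}}(s)\le\Gamma(z)+4d^2s\sum_{i'}\mathcal E_{i'}(a_{i'}).$$
Average over $j$ and apply Lemma 2.1. ∎

*Proof of Theorem 1.3 (Upper Bound).* Insert Lemma 3.2 into Lemma 3.1 and apply Jensen's inequality to the average over $j$. Double stochasticity gives $\sum_u\mathbb P_u[Z_{jd}=v]=1$. So the probability in Lemma 3.1 is at most
$$2\sum_v\exp\Big(-\frac{h^2}{68d^2g_v(s)}\Big)\le2\sum_{k=1}^n(k+1)^{-h^2/(68d^2R(s)^2)}.$$
Integrate over $h$, treat the minimum symmetrically, and average over $x^{(0)}$. This yields
$$\mathbb E[\operatorname{disc}(x^{(t)})]\le\Delta(t-s)+2+Cd\,R(s).\tag{3.1}$$
Choose $s=\lceil t/2\rceil$ and recall that the discrepancy is at most $K$. ∎

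### 3.2 Proof of Theorem 1.3 (Lower Bound)

It is natural to try to plant a peak and preserve it by biasing the nearby coins. The difficulty is that the surrounding loads are random and may erode the peak. We therefore construct two executions whose *difference* is a peak. One of them must be unbalanced, whatever the surrounding loads do.

Comparing a system with a shifted copy is a classical idea [11, 5]. Our final averaging over disjoint locations follows [7, Theorem 5.1].

Fix a number $I$ of steps and an integer $h\ge1$. A *profile of height $h$* is a function $\phi:V\to[0,h]$ with two properties:

- it attains both $0$ and $h$;
- on each edge used in the first $I$ steps, its two values lie in a common interval $[j,j+1]$ with $j\in\mathbb Z$.

The *cost* of a profile is
$$J(\phi):=4A\|\phi\|_2^2+5\sum_{i=1}^I\mathcal E_i(\phi).$$
Its *block* consists of the initial loads on its support and the coins, in the first $I$ steps, of the edges touching its support.

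**Lemma 3.3.** *Let $D$ be standard and $h\le c_0K$. Suppose there are $N$ profiles of height $h$ with disjoint blocks and costs at most $J$, where $4J+4\le\log N$. Then $\mathbb P[\operatorname{disc}(x^{[I]})\ge h/2]\ge1/32$.*

*Proof.* Let $P$ be the true joint law of the initial loads and the coins, and let $\mathcal A$ be the event in the statement. In Steps 1–3 we fix one profile $\phi$.

*Step 1: a stationary peak.* Choose the values $y_v^{[0]}$ independently. If $\phi_v\in[j,j+1]$, put $\theta_v:=\frac\pi2(\phi_v-j)$. Let $y_v^{[0]}=j+1$ with probability $\sin^2\theta_v$, and $y_v^{[0]}=j$ otherwise. For integer $\phi_v$, both choices of $j$ give $y_v^{[0]}=\phi_v$. Note that $\mathbb E[(y_v^{[0]})^2]\le4\phi_v^2$.

For a matched edge $\{u,v\}$, use a common $j$ for both endpoints and put
$$\alpha:=\sin^2\theta_u\cos^2\theta_v,\qquad\beta:=\cos^2\theta_u\sin^2\theta_v.$$
We generate two coins $\omega,\omega'$ for this edge from the current values of $y$.

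- If $y_u=y_v$, then $\omega$ is fair and $\omega'=\omega$.
- Otherwise $\omega$ selects $u$ with probability $\alpha/(\alpha+\beta)$, and $\omega'$ selects the endpoint not selected by $\omega$.

Then $y$ is balanced using $\omega$. This resamples $(y_u,y_v)$ from its law given $y_u+y_v$. Hence $y^{[i]}$ has the same product law for every $i$, and $\operatorname{disc}(y^{[i]})=h$.

*Step 2: two executions.* Given $y^{[0]}$, draw the values $z_v^{[0]}$ independently of each other and of the coins, with
$$\mathbb P[z_v^{[0]}=k]=\min\{D(k),D(k+y_v^{[0]})\}/\operatorname{ov}(y_v^{[0]}).$$
Put $x^{[0]}:=z^{[0]}+y^{[0]}$. Run $x$ with the coins $\omega$ and $z$ with the coins $\omega'$. We claim that
$$x^{[i]}=z^{[i]}+y^{[i]}\quad\text{for all }i.\tag{3.2}$$
On an edge with $y_u=y_v$, this is preserved because the coins agree. Now let $y_u+y_v=2j+1$ and $z_u+z_v=q$. The endpoint selected by $\omega$ receives $\lfloor q/2\rfloor$ in $z$ and $j+1$ in $y$. In $x$ it receives $\lceil(q+2j+1)/2\rceil=\lfloor q/2\rfloor+j+1$. This proves (3.2).

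Consequently $\operatorname{disc}(x^{[I]})+\operatorname{disc}(z^{[I]})\ge h$. So the law of $(x^{[0]},\omega)$ or the law of $(z^{[0]},\omega')$ gives $\mathcal A$ probability at least $1/2$. Call this law $Q$. Its density $dQ/dP$ depends only on the block of $\phi$.

*Step 3: relative entropy.* By convexity, it suffices to bound the relative entropy given $y^{[0]}$ and then average.

Given $y^{[0]}$, each initial load has density at most $1/\operatorname{ov}(y_v^{[0]})$ with respect to $D$. By Lemma 2.2, the initial loads contribute at most $4A\|\phi\|_2^2$ on average.

Given $y^{[0]}$, either sequence of coins determines the evolution of $y$, so the chain rule applies coin by coin. By stationarity, a coin is drawn by the second rule with probability $\alpha+\beta$. In that case its relative entropy is at most its $\chi^2$-divergence, which is $(\alpha-\beta)^2/(\alpha+\beta)^2$. The average contribution of the coin is thus at most
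$$\frac{(\alpha-\beta)^2}{\alpha+\beta}\le2(\sqrt\alpha-\sqrt\beta)^2=2\sin^2(\theta_u-\theta_v)\le5(\phi_u-\phi_v)^2 .$$
Altogether $\operatorname{KL}(Q\|P)\le J$.

*Step 4: many locations.* Let $Q_1,\dots,Q_N$ be the laws obtained from the $N$ profiles, with densities $F_1,\dots,F_N$. We have $\mathbb E_{Q_k}[(\log F_k)_+]\le J+1$, because $-y\log y\le1$. By Markov's inequality, $Q_k[F_k>N]\le1/4$.

Let $F:=\frac1N\sum_kF_k\mathbf 1_{\{F_k\le N\}}$. Then $\mathbb E_P[F\mathbf 1_{\mathcal A}]\ge1/4$. The blocks are disjoint, so the $F_k$ are independent under $P$, and $\mathbb E_P[F^2]\le2$. Cauchy–Schwarz gives $P[\mathcal A]\ge1/32$. ∎

To construct profiles, let $\chi$ be the function that equals $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$ and is linear in between. It is $2$-Lipschitz.

Suppose that $f:V\to[0,h]$ attains $h$, is at most $1/4$ somewhere, and has $|\nabla_ef|\le1/2$ on all edges. Then no integer lies strictly between the values of $\chi\circ f$ on an edge. So $\chi\circ f$ is a profile, and for $I=td$,
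$$J(\chi\circ f)\le(16A+20d)\big(\|f\|_2^2+t\,\mathcal E(f)\big).\tag{3.3}$$

*Proof of Theorem 1.3 (Lower Bound).* Let $h:=\lfloor\epsilon\min\{K,R(t)\}\rfloor$, where $\epsilon\le c_0$ is small in terms of $d$. By (2.2), it suffices to prove $\mathbb E[\operatorname{disc}(x^{(t)})]\ge h/64$ when $h\ge1$.

Let $k$ attain the maximum in $R(t)$. Then $\log(k+1)\ge R(t)^2\ge\epsilon^{-2}$, so $k$ is large. There are $k$ nodes $u$ with $g_u(t)\ge g_{(k)}(t)$. For each of them, (2.1) provides $f$ with $f_u=h$ and
$$\|f\|_2^2+t\,\mathcal E(f)\le\epsilon^2\log(k+1)\le2\epsilon^2\log k .$$
By truncation we may assume $0\le f\le h$. Since $t\ge\log n\ge\log k$, all gradients of $f$ are at most $\sqrt2\epsilon\le1/2$. The support of $\chi\circ f$ has at most $\rho:=32\epsilon^2\log k<n$ nodes.

Keep only the connected component of this support that contains $u$. The result is a profile of height $h$, supported within distance $\rho-1$ of $u$. By (3.3), its cost is $O(d\epsilon^2\log k)$.

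A greedy choice yields $N\ge k/d^{2\rho+1}\ge\sqrt k$ of these nodes at mutual distances greater than $2\rho$. Their blocks are disjoint, and Lemma 3.3 applies if $\epsilon$ is small enough. ∎

## 4 Proof of the Universal Bound (Theorem 1.4)

To remove the dependence on $d$, we use the sorting argument of Nedić et al. [10], combined with a Nash-type inequality as in [7].

**Lemma 4.1.** *Let $a$ have maximum $\alpha>0$ and some entry at most $\alpha/2$. Process all edges of a connected circuit in any order, each time replacing the two values by values between them. Then the squared differences met on the edges sum to at least $\alpha^3/(8\|a\|_1)$.*

*Proof.* Sort the initial values as $\alpha_1\ge\dots\ge\alpha_n$. Assign each $k<n$ to the first processed edge that joins the top $k$ nodes to the rest. Until that moment, the top $k$ nodes have values at least $\alpha_k$, and the others have values at most $\alpha_{k+1}$.

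So the difference met on an edge is at least the sum of the gaps $\alpha_k-\alpha_{k+1}$ assigned to it. The total is therefore at least $\sum_k(\alpha_k-\alpha_{k+1})^2$. At most $2\|a\|_1/\alpha$ entries exceed $\alpha/2$, so at most this many gaps add up to $\alpha/2$ or more. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.4.* Let $a$ be a row or column of $\mathbf M^t$ with $1/n$ subtracted from each entry, and put $\psi_t:=\|a\|_2^2$. Then $\|a\|_1\le2$ and $\|a\|_\infty\ge\psi_t/2$.

Lemma 4.1, applied to $a$ or $-a$, gives $\psi_t-\psi_{t+1}\ge\psi_t^3/256$. Hence $\psi_t=O((1+t)^{-1/2})$. Splitting $\mathbf M^t$ into two halves and using Cauchy–Schwarz, we also get $\|a\|_\infty=O((1+t)^{-1/2})$. Lemma A.1 with $p=2\log n$ and a union bound now give the claimed estimate for $\operatorname{disc}(\xi^{(\lfloor t/2\rfloor)})$.

Next consider a trajectory as in Section 3.1, with $s=\lceil t/2\rceil$. If $\Gamma(z)<n/2$, then each $a_{jd}$ has maximum $1$ and an entry below $1/2$. By (P2) and Lemma 4.1, each of the $s$ rounds contributes at least $1/(8\Gamma(z))$ to $\sum_i\mathcal E_i(a_i)\le4\Gamma(z)$. Thus
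$$\Gamma(z)\ge\min\{n/2,\sqrt{s/32}\}.$$
By Lemma 3.1, $\operatorname{disc}(x^{(t)})$ exceeds $\operatorname{disc}(\xi^{(\lfloor t/2\rfloor)})$ by $O(1+t^{-1/4}\sqrt{\log n})$, in expectation and with probability $1-O(1/n)$. ∎

## 5 Applications to Different Graph Topologies

We now prove Theorem 1.5. The first lemma handles the continuous term.

**Lemma 5.1.** *Let $D$ be standard.*

*(i) If $\|a\|_1\le1$, $\|a\|_\infty\le1/\nu$ and $p\ge1$, then $\sum_va_v(x_v^{(0)}-\mu)$ has $L^p$-norm $O(w(p/\nu))$.*

*(ii) Let $B_1,\dots,B_N$ be disjoint sets of at most $\nu\in\mathbb N$ nodes, and suppose that $\sum_{v\in B_k}\mathbf M^t_{v,u_k}\ge1/2$ for some nodes $u_k$. Then $\Delta(t)\ge c\,w(\log(2N)/\nu)-\sigma/\sqrt n$.*

*Proof.* Let $(Y_v)$ be the difference between $x^{(0)}$ and an independent copy.

(i) For $p\le\nu$, use Lemma A.1. Otherwise put $y:=p/\nu$. By Jensen's inequality we may replace $x_v^{(0)}-\mu$ by $Y_v$. Lemma 2.2 gives $\mathbb P[|Y_v|>Cw(y)s]\le e^{-ys}$ for $s\ge1$. So $|Y_v|$ is stochastically dominated by $Cw(y)(1+\zeta_v/y)$, where the $\zeta_v$ are independent standard exponentials. By Lemma A.1, $\sum_v|a_v|\zeta_v$ has $L^p$-norm $O(y)$.

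(ii) Let $\eta:=Y\mathbf M^t$ and $S_k:=\sum_{v\in B_k}Y_v\mathbf M^t_{v,u_k}$. Negating all $Y_v$ outside $B_k$ preserves $S_k$ and every $|S_j|$, and it negates $\eta_{u_k}-S_k$. Evaluating $\eta_{u_k}$ at the index $k$ that maximizes $|S_k|$, we obtain
$$\mathbb E[\max_k|S_k|]\le\mathbb E\|\eta\|_\infty\le2\Delta(t)+\sqrt2\,\sigma/\sqrt n .$$
Pad each sum to $\nu$ terms with zero weights. By convexity and permutation symmetry, the left side is at least half of its value when each $S_k$ is a plain average $S$ of $\nu$ copies of $Y_v$.

We claim that $\mathbb P[S\ge cw(p/\nu)]\ge e^{-Cp}$ for every $p\ge1$. If $p\ge\nu$, require each summand to be at least $cw(p/\nu)$, and use Lemma 2.2. If $p<\nu$, split the summands into $\lfloor p\rfloor$ groups of size at least $\nu/(2p)$. By Lemma A.1 and symmetry, each group sums to at least $c\sigma\sqrt{\nu/p}$ with constant probability. This proves the claim.

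Taking $p=\max\{1,(\log N)/C\}$ and using the independence of the $S_k$ completes the proof. ∎

For $t<\log n$ we bound recent rounding errors deterministically, as in [9, 8], and average the older ones along a trajectory. Let
$$q(l):=\max_{u,v}\mathbf M^l_{u,v},\qquad\Psi(\tau):=\max_u\frac12\sum_{i=1}^{\tau d}\sum_{e\in\mathbf M^{(i)}}\big|\nabla_e\mathbf M^{(i,\tau d]}_{.,u}\big| .$$

**Lemma 5.2.** *For all integers $1\le s\le t$ and $\tau\ge0$,*
$$\mathbb E[\operatorname{disc}(x^{(t)})]\le\Delta(t-s)+2\Psi(\tau)+3\Big(\frac{L+ds}s\sum_{l=\tau}^{\tau+s-1}q(l)\Big)^{1/2}.$$

*Proof.* Trace the final maximum backwards, always choosing the more loaded endpoint. This gives nodes $z_j$ with $x^{(j)}_{z_j}\ge\max x^{(t)}$ for $t-s<j\le t$. There are at most $n2^{ds}$ possible sequences.

The last $\tau$ rounds contribute at most $\Psi(\tau)$ to $x^{(j)}_{z_j}-\xi^{(j)}_{z_j}$. Averaging over $j$, we get $\max x^{(t)}\le\max\xi^{(t-s)}+\Psi(\tau)+\max_zS_z$, where
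$$S_z:=\frac1s\sum_{j}\big\langle x^{(j-\tau)}-\xi^{(j-\tau)},\mathbf M^\tau_{.,z_j}\big\rangle$$
and terms with $j<\tau$ are omitted. For fixed $z$, Lemma 2.1 applies with
$$\Gamma\le\frac1{s^2}\sum_{j\le j'}\big\langle\mathbf M^\tau_{.,z_j},\mathbf M^{\tau+j'-j}_{.,z_{j'}}\big\rangle\le\frac1s\sum_{l=\tau}^{\tau+s-1}q(l).$$
Apply the maximal inequality of Lemma A.2, and treat the minimum symmetrically. ∎

In the lower bounds below we put $h:=\lfloor\epsilon\min\{K,H(t)\}\rfloor$ for a small constant $\epsilon$, and we assume $h\ge1$. By (2.2), it suffices to show that the expected discrepancy is $\Omega(h)$.

**Cycles and Tori.** On a cycle, the first step averages disjoint pairs, and each later step averages neighbouring pairs. Matchings in different directions commute. Hence, up to translation and repetition of values, $\xi^{(t)}=\eta*b^{\otimes r}$ on $\mathbb Z_{m/2}^r$. Here $\eta$ consists of independent averages of $2^r$ inputs, and $b$ is the law of $\mathsf{Bin}[2t-1,\frac12]$ modulo $m/2$.

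The Fourier coefficients of $b$ have modulus $|\cos(2\pi k/m)|^{2t-1}$. Fourier inversion and the unimodality of the binomial law give, for $t\le m^2$,
$$\|b\|_\infty=O(t^{-1/2}),\qquad\|\nabla b\|_1=O(t^{-1/2}),\qquad\|\nabla b\|_\infty=O(t^{-1}).$$
In particular, $q(l)=O((1+l)^{-r/2}+1/n)$ and $\Psi(\tau)=O(\sqrt\tau)$.

*The continuous term.* Let $t\ge m^2$. By Lemma A.1, every nonconstant normalized Fourier coefficient of $\eta$ has expected modulus $\asymp\sigma/\sqrt n$. The lowest frequency alone gives $\Delta(t)=\Omega(\sigma n^{-1/2}\cos^{2t}(2\pi/m))$. Summing over all frequencies gives the matching upper bound, because $\cos(k\theta)\le\cos^k\theta$ for $k\theta\le\pi/2$.

Now let $t\le m^2$ and $\ell:=\lceil\sqrt t\rceil$. On an interval of $\ell$ points, $\max|F|$ is at most the average of $|F|+\ell|\nabla F|$. Iterating over the coordinates gives, on any box of side $\ell$,
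$$\max|F|\le\sum_{T\subseteq\{1,\dots,r\}}\ell^{|T|}\operatorname{avg}|\nabla_TF|,$$
where $\nabla_T$ is the mixed difference in the directions $T$.

Apply this to $F=\eta*b^{\otimes r}-\mu$. Each kernel $\ell^{|T|}\nabla_Tb^{\otimes r}$ has $\ell_1$-norm $O(1)$ and entries $O(t^{-r/2})$. By Lemma 5.1(i), the maximum over one box has $L^p$-norm $O(w(pt^{-r/2}))$. The torus is covered by $O(nt^{-r/2})$ boxes, so $p=\log(ent^{-r/2})$ gives the upper bound in Table 1.

For the lower bound, Chebyshev's inequality places half of the mass of a column of $\mathbf M^t$ in a box of side $O(\sqrt t)$. Apply Lemma 5.1(ii) to $\Omega(nt^{-r/2})$ disjoint such boxes, or to $B_1=V$ if none fits. The subtracted term is absorbed, since $\Delta(t)\ge\Delta(m^2)=\Omega(\sigma/\sqrt n)$.

These formulas have two consequences. First, $\Delta(t-s)=O(\Delta(t))$ whenever $s\le\min\{\lceil t/2\rceil,\lceil L^2\rceil\}$. For $t=1$ this uses $\Delta(0)=O(w(L))$, which follows from Lemma 5.1(i). Second,
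$$\Delta(t)\ge c\min\{K,L^{1/2}t^{-r/4}\}\qquad\text{for }t\le L^2.\tag{5.1}$$

*Upper bound.* Diagonalizing $\mathcal L$ gives
$$g_u(s)\le\frac1n\sum_k\big(1+cs|k|^2/m^2\big)^{-1},$$
where $k$ ranges over the integer points of $(-m/2,m/2]^r$. For $s\le m^2$, this is $O(s^{-1/2})$ if $r=1$, and $O(\log(2s)/s)$ if $r=2$.

For $r=1$, and for $r=2$ with $t\ge L$, use (3.1) with $s=\min\{\lceil t/2\rceil,\lceil L^2\rceil\}$. For $r=2$ the rounding term is $O(1+H(t))$. For $r=1$ it is $O(1+L^{1/2}t^{-1/4})$, which after capping at $K$ is $O(1+\Delta(t))$ by (5.1).

In the remaining cases, use Lemma 5.2 with $s=\min\{\lceil t/2\rceil,\lceil L\rceil\}$ and $\tau=\lceil(L/s)^{2/r}\rceil$. Up to an additive $O(s/n)$, the sum of the $q(l)$ is $O(\log(2+s/\tau))$ for $r=2$, and $O(\tau^{1-r/2})$ for $r\ge3$. The rounding term is again $O(1+H(t))$.

*Lower bound.* Let $r\ge2$. If $t\le L^{2/(r+2)}$, then $H(t)=O(L^{1/2}t^{-r/4})$, and (5.1) suffices. So assume $t>L^{2/(r+2)}$, and write $|v|$ for the distance of $v$ from a fixed centre.

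For $r\ge3$, take the profile $\phi_v=(h-|v|)_+$. Since $h^2\le t$, its cost is $O(h^{r+2}+th^r)=O(\epsilon^rL)$.

For $r=2$, put $\rho:=2+t^2/L$ and $\Lambda:=\log(\sqrt t/h)$. Since $t/h^2\ge\rho/(3\epsilon^2\log\rho)$, we have $\Lambda\ge2+\frac14\log\rho$. Define
$$f_v:=h\min\big\{1,\ \Lambda^{-1}\big(\log(\sqrt t/|v|)\big)_+\big\}.$$
Between distances $j$ and $j+1$, the gradient of $f$ vanishes if $j<h$, and is at most $h/(j\Lambda)\le1/2$ otherwise. Summing over $j$ gives $\mathcal E(f)=O(h^2/\Lambda)$ and $\|f\|_2^2=O(th^2/\Lambda^2)$. By (3.3), $\chi\circ f$ has cost $O(th^2/\log\rho)=O(\epsilon^2L)$.

In both cases $h\ge1$ forces $t\le L^2$, so the support has radius at most $L$. There are at least $\sqrt n$ translates with disjoint blocks, and Lemma 3.3 applies.

**Expanders.** The entries of $\mathbf M^t$ are within $\lambda^t$ of $1/n$. Lemma 5.1(i) with $p=L$ therefore gives $\Delta(t)=O(w(\lambda^tL))$.

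Each column of $\mathbf M^t$ is supported on at most $2^{dt}$ nodes, and its support meets at most $4^{dt}$ column supports. If $2^{dt}\le n^{1/4}$, we can thus choose $\sqrt n$ disjoint supports. Lemma 5.1(ii) gives $\Delta(t)=\Omega(w(2^{-dt}L))$. The subtracted term is negligible because $w(2^{-dt}L)\ge\sigma n^{-1/8}$.

For the upper bound on the discrepancy, note that $q(l)\le\lambda^l+1/n$ and $\Psi(\tau)\le d\tau/2$. Apply Lemma 5.2 with $s=\min\{\lceil t/2\rceil,\lceil L\rceil\}$ and $\tau=\lceil C\log(2+L/s)\rceil$.

For the lower bound, take $\phi_v=(h-|v|)_+$. Its cost is $O(th^2d^h)$, which is at most $L/16$ for small $\epsilon$. There are $n/d^{2h+1}\ge\sqrt n$ centres with disjoint blocks, so Lemma 3.3 applies. This argument works on every connected circuit with $d=O(1)$.

**Hypercubes.** Here $n=2^m$, and $t\le m$ counts steps. The continuous loads are $2^{m-t}$ independent averages of $2^t$ inputs, so $\Delta(m)=0$. For $t<m$, Lemma 5.1 gives the entry in Table 1. The subtracted term is absorbed because two distinct averages differ by $\Omega(\sigma2^{-t/2})$ in expectation.

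Let $X_i$ denote the load of a node after $i$ steps. Then $X_{i+1}$ is the randomly rounded average of two independent copies of $X_i$.

*Upper bound.* The last $\lceil\log_2m\rceil$ steps contribute $O(\log m)$ to $|x_u^{[t]}-\xi_u^{[t]}|$. For the earlier steps, Lemma 2.1 applies with $\Gamma\le1/m$. Hence $\mathbb E\|x^{[t]}-\xi^{[t]}\|_\infty=O(\log m)$, as in [9]. This suffices if $t-2\log_2\sigma\le C_1\log m$, where $C_1$ is a large constant.

Otherwise let $t_0:=\lceil2\log_2\sigma\rceil+C$ for a suitable integer constant $C$, so that $s:=t-t_0\ge e^4\log m$. Lemmas A.1 and 2.1 give $\mathbb E[e^{4(X_i-\mu)}]=O(1)$ for all $i\ge t_0$. So there is an integer $k=\mu+O(1)$ such that
$$p_i(j):=\mathbb P[X_{t_0+i}\ge k+j]\le e^{-4j_+}\qquad\text{for all }i,j.$$
Define
$$\alpha_i(j):=4\sum_{l\ge0}\binom il2^{-l}(j-l)_+ .$$
This function is convex in $j$, equals $4j_+$ for $j\le1$, and increases by at least $4$ per unit for $j\ge0$. It satisfies $\alpha_{i+1}(j)=\alpha_i(j)+\frac12\alpha_i(j-1)$.

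We show $p_i(j)\le e^{-\alpha_i(j)}$ by induction on $i$. The cases $i=0$ and $j\le1$ are already known. For $j\ge2$, a rounded average of at least $k+j$ requires a sum of at least $2(k+j)-1$. Hence
$$p_{i+1}(j)\le2\sum_{l\ge0}p_i(j+l)\,p_i(j-1-l)\le2(j+1)e^{-\alpha_i(j)-\alpha_i(j-1)}\le e^{-\alpha_{i+1}(j)}.$$
The second inequality uses convexity for $l<j$ and a geometric series for $l\ge j$. The third uses $2(j+1)\le e^{2(j-1)}$.

Take $j:=\lceil2\log m/\log(s/\log m)\rceil$. Then $j\le\log m$ and $j=O(1+H(t))$. Moreover $\alpha_s(j+1)\ge4(s/2j)^j\ge4m$. A union bound over the $2^m$ nodes gives $\mathbb E[\max x^{[t]}]\le k+j+O(1)$. The minimum is symmetric.

*Lower bound.* Put
$$\bar s:=\lceil(t-2\log_2\sigma)_++2\log_2m\rceil,\qquad s:=\min\{t,\bar s\},\qquad B:=(e\bar s/h)^h.$$
Then $h\le\bar s\le B$. With $\rho:=2+(t-2\log_2\sigma)_+/\log m$, we have $\bar s\le3\rho\log m$. Therefore, for small $\epsilon$,
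$$\log B\le\epsilon\,\frac{\log m}{\log\rho}\,\log\frac{3e\rho\log\rho}\epsilon\le\frac{\log m}8 .$$

The last $s$ steps act separately on $2^{m-s}\ge2^{m/2}$ subcubes of dimension $s$. In each subcube, take $\phi_v=(h-|v|)_+$ around one corner, and set $\phi=0$ outside the subcube. The support has at most $B$ nodes, and at most $B^2$ coins of these steps touch it. If $s=t$, these are profiles of cost $O(B^3)=o(m)$ with disjoint blocks, and Lemma 3.3 applies.

Now let $s<t$. Then $s\ge h$ and $t-s\le2\log_2(\sigma/m)$. After step $t-s$, the loads within one subcube are independent copies of $X_{t-s}$, whose variance is at least $\sigma^22^{-(t-s)}\ge m^2$.

The law of $X_{t-s}$ is log-concave. Indeed, $D$ is log-concave, and each step convolves, adds a fair bit, and merges consecutive pairs of values. By Lemma A.3, all its atoms are at most $1/m$, so shifting it by $j$ changes it by at most $j/m$ in total variation. Hence the load vector $z$ of the subcube and $z+\phi$ have total variation distance at most $B^2/m\le1/2$.

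Let $\pi(z)$ be the probability that, starting from $z$, the subcube ends with discrepancy at least $h/2$. With probability at least $2^{-B^2}$, every coin on an edge with $\nabla_e\phi\ne0$ selects the endpoint with larger $\phi$. In that case run $z+\phi$ with these coins, and run $z$ with exactly these coins reversed. By (3.2), the two results differ by $\phi$. Thus
$$\pi(z)+\pi(z+\phi)\ge2^{-B^2}\qquad\text{for every }z.$$

Call a subcube *good* if its load vector satisfies $\pi(z)\ge2^{-B^2-1}$. By the total variation bound, each subcube is good with probability at least $1/4$. So with probability at least $1/7$, at least an eighth of the subcubes are good. Given the loads after step $t-s$, the subcubes evolve independently. One of the good ones then ends with discrepancy at least $h/2$, with probability at least $1-\exp(-2^{m/2-B^2-4})=1-o(1)$. This completes the proof of Theorem 1.5. ∎

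## 6 Discussion

**Discrete versus Continuous.** For random inputs, indivisibility can determine the balancing time. Consider Poisson inputs with mean $1$. By Theorem 1.5, the following orders of $t$ are necessary and sufficient for bounded expected discrepancy.

| Graph | Continuous | Discrete |
|---|---|---|
| Cycle | $\log^2n$ | $\log^2n$ |
| 2-dim. torus | $\log n$ | $\log n\log\log n$ |
| $r$-dim. torus, $r\ge3$ | $\log^{2/r}n$ | $\log n$ |
| Expander | $\log\log n$ | $\log n$ |

On the hypercube, one pass with standard inputs leaves expected discrepancy $O(1)$ if $\sigma\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. It leaves $\Theta(\log\log n)$ if $\sigma\ge\sqrt n$. On cycles with geometric inputs and $t\le n$, the bound of Theorem 1.4 is attained up to constants.

**The Assumptions.** The lower bound of Theorem 1.3 needs some smoothness of $D$: if all inputs are multiples of $2^{dt}$, no rounding occurs in the first $t$ rounds.

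It also needs a restriction on $t$. On expanders with the Poisson inputs above and $t\asymp\sqrt L$, the expected discrepancy is $\Theta(\log L)$, whereas $R(t)=\Omega(L^{1/4})$. We leave open a formula for arbitrary graphs when $t<\log n$, and for general circuits with unbounded $d$.

## A Concentration Tools

**Lemma A.1** (Bernstein's inequality; see [14, Section 2.8]). *Let $Z_v$ be independent and centred, with $\mathbb P[|Z_v|\ge\delta\sigma]\le2e^{-\kappa\delta}$ for all $\delta>0$, and let $S=\sum_va_vZ_v$. With constants depending only on $\kappa$:*

- *$\|S\|_{L^p}\le C\sigma(\sqrt p\,\|a\|_2+p\|a\|_\infty)$ for all $p\ge1$;*
- *$\mathbb E[e^{\theta S}]\le e^{C\theta^2\sigma^2\|a\|_2^2}$ whenever $|\theta|\sigma\|a\|_\infty\le c$;*
- *if all variances are at least $\sigma^2$, then $\mathbb P[|S|\ge\sigma\|a\|_2/2]\ge c$.*

The last item follows from the case $p=4$ and the Paley–Zygmund inequality.

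**Lemma A.2** (Azuma–Hoeffding). *Let $S$ be a sum of martingale differences bounded in absolute value by constants $\gamma_i$, with $\sum_i\gamma_i^2\le\Gamma$. Then $\mathbb E[e^{\theta S}]\le e^{\theta^2\Gamma/2}$, and $\mathbb P[S\ge\delta]\le e^{-\delta^2/(2\Gamma)}$ for $\delta\ge0$. The maximum of $N$ such sums has expectation at most $\sqrt{2\Gamma\log N}$.*

**Lemma A.3** ([2, Theorem 1.1 and Corollary 4.3]). *Log-concave distributions on $\mathbb Z$ are closed under convolution. If $X$ has such a distribution, then $\max_k\mathbb P[X=k]\le2/\sqrt{1+4\operatorname{Var}X}$.*

## B Proof of Lemma 2.2

Write $Y=X-X'$. For uniform inputs the tail bounds are immediate from $K\asymp\sigma$. For geometric inputs they follow from memorylessness, since the success probability is $\asymp1/\sigma$.

For binomial inputs we may assume by symmetry that the success probability is at most $1/2$. In both the binomial and the Poisson case we then have $\sigma^2\le\mu\le2\sigma^2$. The upper tail bound follows from Bennett's inequality,
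$$\mathbb P[|X-\mu|\ge z]\le2\exp\big(-\tfrac z2\log(1+z/\sigma^2)\big).$$

For the lower tail bound, first let $y\le\sigma^2$. Split $Y$ into $\lfloor y\rfloor$ independent symmetric pieces of the same type. Each has variance $v\ge\sigma^2/y\ge1$ and fourth moment at most $v+3v^2$. By Paley–Zygmund, each piece exceeds $c\sigma/\sqrt y$ with constant probability.

For $y>\sigma^2$, put $j:=\lceil w(y)\rceil\le K$. Then
$$\mathbb P[X=j]\,\mathbb P[X'=0]\ge(\mu/j)^je^{-4\mu}\ge e^{-10y}.$$

Since $w(y)\le\sigma y$ for $y\ge1$, the upper tail bound gives $\mathbb E[e^{c|Y|/\sigma}]\le2$. By Jensen's inequality the same holds for $X-\mu$, so $D$ is exponentially concentrated.

Finally, $D$ is unimodal. So for $j\ge1$, the overlap $\operatorname{ov}(j)$ is the least probability that $X$ avoids an interval of $j$ consecutive integers. If $|Y|\ge j$, then $X$ or $X'$ avoids that interval. Hence $\operatorname{ov}(j)\ge\mathbb P[Y\ge j]$. Apply the lower tail bound with $y=Cj^2$, and use $w(y)\ge c\min\{K,\sqrt y\}$. ∎
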